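# Counting Loss–Reliability Trade-offs Amongst Adjudicators of Binary Classifiers: An Exact Law and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The responses of $n$ binary classifiers can be adjudicated in $2^{2^n}$ ways. How many of these are *efficient*, in that neither expected loss nor reliability can be improved without harming the other? We study this as $n\to\infty$, when the joint probabilities of responses and demand types are Dirichlet distributed, with fixed parameters $\alpha_0,\alpha_1$ for the two demand types. There is a phase transition in $\alpha=\alpha_0+\alpha_1$. For $\alpha>1$, the count is asymptotic to $K4^n/n$, in mean and in probability, with an explicit constant $K$. For $\alpha<1$, it has order $2^{(1+1/\alpha)n}$ and obeys no law of large numbers. At $\alpha=1$, which includes the Jeffreys prior, we determine its mean to within a factor of order $n$.

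**Keywords:** reliability assessment, binary classification, optimal adjudication, Pareto efficiency, random knapsack

## 1 Introduction

A system built from diverse classifiers needs a rule that turns their responses into one decision. Salako [14] showed that the rule with the smallest expected loss can be far less reliable than other classifiers with the same expected loss. He measured this effect on Dirichlet distributed probability tables for two classifiers, and recommended multi-objective assessment.

An assessor who takes this advice must choose amongst all the rules that are undominated in loss and reliability. The length of that list determines whether it can be computed, and its structure determines whether it can be explored by small adjustments. This paper asks what the list looks like for Dirichlet tables with many classifiers. Our contributions are:

1. An exact identity for the expected length of the list;
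2. For $\alpha>1$, a law of large numbers for this length, with its constant in closed form;
3. For $\alpha>1$, a proof that nearly all neighbours on the list disagree on about $(6\ln2/\pi^2)\,n$ response patterns, whatever the losses;
4. For $\alpha<1$, the exact order of the length, and a proof that it does not concentrate. For $\alpha=1$, our bounds differ by a factor of order $n$.

Section 2 reviews earlier work, section 3 gives the model, and section 4 states the results. Section 5 concludes. The proofs are in the appendices.

## 2 Critical Context and Related Work

Adjudicators that optimise one objective can be found region by region [6, 14]. Ordering the regions by likelihood ratio gives the best ROC curve when randomisation is allowed [1]. This produces at most $2^n+1$ deterministic rules. It misses the efficient rules off the convex hull, which matter whenever adjudication must be deterministic.

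Counting all efficient rules is a knapsack problem. For $m$ random items, Beier and Vöcking [3] bounded the expected number of Pareto optima polynomially. They also gave an $\Omega(m^2)$ example with specially chosen weights. Beier, Röglin and Vöcking [2] proved an $O(m^2)$ bound when one objective has independent, bounded coefficients with bounded densities. For two objectives, the average-case lower bounds of [5] are at most linear. For uniform weights and profits, experiments led to the conjecture that the order is $m^2$ [4].

These results give no asymptotic constants. Their bounded-density hypothesis also fails for Dirichlet tables with small $\alpha$, where we find superquadratic growth.

We borrow several ideas. Withholding one item is central to [2]. Analysing the items nearest the greedy threshold, and applying second moments to their subset sums, goes back to Lueker [13] and to Goldberg and Marchetti-Spaccamela [11]. Repeating such an argument on independent groups appears in [7]. Our count of cheap subsets uses the independent-inclusion device familiar from integer partitions [9].

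## 3 A Statistical Model of Adjudication

The classifiers' responses divide the demands into $2^n$ regions. For region $x$, let $P^0_x$ be the probability of a demand in $x$ that should cause no alarm, and $P^1_x$ that of one which should. We take these $2^{n+1}$ probabilities to be Dirichlet distributed, with parameter $\alpha_0>0$ for each $P_x^0$ and $\alpha_1>0$ for each $P_x^1$. Put $\alpha=\alpha_0+\alpha_1$. A false negative costs $1$ and a false positive costs $\lambda\in(0,1)$. The parameters $\alpha_0,\alpha_1,\lambda$ do not depend on $n$.

An *adjudicator* chooses alarm or silence on each region. It is *efficient* if no other adjudicator is at least as good in both expected loss and failure probability, and better in one. Let $\mathcal E_n$ be the number of efficient adjudicators. Two of them are *neighbours* if they are consecutive in order of reliability.

Rescaling the table does not affect efficiency. So we may replace each $(P^0_x,P^1_x)$ by independent gamma variables $(X,Y)$ with shapes $\alpha_0,\alpha_1$. On a region, one response is better in both objectives unless $\lambda X<Y<X$. Call such a region *contested*, and let $q$ be the probability of this event.

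On a contested region, switching from silence to alarm adds failure probability and saves loss, in amounts proportional to
$$w=\frac{X-Y}{1-\lambda},\qquad p=\frac{Y-\lambda X}{1-\lambda}.$$
Regard the region as an *item* with weight $w$, profit $p$, size $R=w+p$ and direction $\theta=p/R$. Write $e_\theta=(1-\theta,\theta)$ and $\rho=\lambda+(1-\lambda)\theta$. Since $X=R$ and $Y=\rho R$, an item has density
$$f(Re_\theta)=\frac{(1-\lambda)\rho^{\alpha_1-1}}{q\,\Gamma(\alpha_0)\Gamma(\alpha_1)}\,R^{\alpha-2}e^{-(1+\rho)R}\tag{1}$$
with respect to $dw\,dp$.

Call a set of items efficient if it is Pareto optimal for small total weight and large total profit. Let $Q_m$ count the efficient sets of $m$ independent items. Then
$$\mathcal E_n\overset{d}{=}Q_M,\qquad M\sim\mathrm{Binomial}(2^n,q),\tag{2}$$
with $M$ independent of the items.

## 4 The Number of Efficient Adjudicators

### 4.1 An Exact Law When $\alpha>1$

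**Proposition 1.** *Let the items have a density $f$ on the closed positive quadrant, and put*
$$a(\theta)=\int_0^\infty f(Re_\theta)\,dR,\qquad b(\theta)=\int_0^\infty R^2f(Re_\theta)\,dR .$$
*Assume that:*

- *(H1) $f(Re_\theta)\le CR^{-\gamma}e^{-cR}$, for some $C,c>0$ and $0\le\gamma<1$;*
- *(H2) for every $\theta\in[0,1]$, $a(\theta)>0$, and $f$ is continuous (relative to the quadrant) at $Re_\theta$ for almost every $R$.*

*Then*
$$\frac{\ln m}{m^2}\,Q_m\longrightarrow\frac{\pi^2}{3}\int_0^1\theta(1-\theta)\,a(\theta)\,b(\theta)\,d\theta\qquad\text{in }L^1 .$$
*For each $\delta>0$, the fraction of consecutive efficient sets whose symmetric difference has size within $(1\pm\delta)\frac{6}{\pi^2}\ln m$ tends to $1$ in probability.*

Appendices A, C and D prove this.

**Corollary 1.** *If $\alpha>1$, then $n4^{-n}\mathcal E_n\to K$ in $L^1$, where*
$$K=\frac{\pi^2}{3\ln2}\cdot\frac{\alpha}{(\alpha-1)\,\mathrm{Beta}(\alpha_0,\alpha_1)^2}\int_\lambda^1\frac{(\rho-\lambda)(1-\rho)}{1-\lambda}\,\frac{\rho^{2\alpha_1-2}}{(1+\rho)^{2\alpha}}\,d\rho .$$
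*For each $\delta>0$, the fraction of neighbours that disagree on $(1\pm\delta)\frac{6\ln 2}{\pi^2}n$ regions tends to $1$ in probability.*

*Proof.* The density (1) satisfies (H1) and (H2), with $\gamma=\max(0,2-\alpha)$. Two gamma integrals give
$$q^2a(\theta)b(\theta)=\frac{\alpha(1-\lambda)^2}{(\alpha-1)\mathrm{Beta}(\alpha_0,\alpha_1)^2}\,\frac{\rho^{2\alpha_1-2}}{(1+\rho)^{2\alpha}} .$$
Change variable from $\theta$ to $\rho$. Then apply (2), noting that $M\le2^n$ and that $M/2^n\to q$ with exponentially small tails. ∎

We note three consequences.

- For uniformly distributed tables ($\alpha_0=\alpha_1=1$),
$$\mathcal E_n\sim\frac{\pi^2}{36\ln2}\left(\frac{1-\lambda}{1+\lambda}\right)^2\frac{4^n}{n}.$$
- Likelihood-ratio rules are a vanishing fraction of the efficient ones. Moving to the next efficient rule typically means changing about $0.42n$ responses at once.
- For items uniform on the unit square, $a=1/\max(\theta,1-\theta)$ and $b=a^3/3$. Hence $Q_m\sim\pi^2m^2/(9\ln m)$, which is below the order conjectured in [4].

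### 4.2 A Different Regime When $\alpha\le1$

The constant $K$ diverges as $\alpha\downarrow1$. Below this threshold, the least probable regions set the spacing of the efficient rules.

**Proposition 2.** *Let $Z_n=2^{-(1+1/\alpha)n}\mathcal E_n$.*

1. *If $\alpha<1$, then $\mathbb E Z_n$ is bounded above and away from zero, and both $Z_n$ and $1/Z_n$ are tight. Moreover, $\liminf_n P(Z_n>z)>0$ for every $z$. In particular, $\mathcal E_n/\mathbb E\mathcal E_n$ does not converge in probability to a constant.*
2. *If $\alpha=1$, then $c\,4^n\le\mathbb E\mathcal E_n\le C\,n4^n$ for some constants $c,C>0$.*

Appendix B proves this. Together with Corollary 1, it gives the growth exponent for all positive $\alpha_0,\alpha_1$:
$$\lim_{n\to\infty}\frac1n\log_2\mathbb E\mathcal E_n=\max\left(2,\;1+\frac1\alpha\right).$$

## 5 Conclusions

If all regions share one ratio $P^1_x/P^0_x\in(\lambda,1)$, then all $2^{2^n}$ adjudicators are efficient. For Dirichlet tables, the expected number is only polynomial in the table size. The degree depends on how unevenly probability is spread over the regions, and not on the loss ratio.

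Two limitations remain. We have not found the exact order at $\alpha=1$. Also, the model treats all response patterns alike, so it does not express prior confidence in particular classifiers.

## Appendix A. An Exact Identity

Write $w(S),p(S)$ for sums over a set $S$, and likewise for other item quantities. Almost surely, distinct sets have distinct weights and distinct profits. For $S\ne\emptyset$, let $S^-$ be the most profitable set lighter than $S$. Then $S$ is efficient exactly when $p(S)>p(S^-)$, in which case $S^-$ is the preceding efficient set. Constants $c,C$ may change from line to line.

Take $m$ items, with total profit $\Pi$.

- For $t\ge0$, let $B(t)$ be the most profitable set of weight at most $t$, and let $V(t)$ be its profit.
- For $v\le\Pi$, let $A(v)$ be the lightest set of profit at least $v$, and let $W(v)$ be its weight.

With $f=0$ off the quadrant, put
$$g(v,t)=f\big(t-W(v),\,V(t)-v\big).$$

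Amongst $m+1$ items, an *entry* is a pair $(S,i)$ with $S$ efficient and $i\in S\setminus S^-$. Its *record* consists of the other $m$ items, together with $t=w(S)$ and $v=p(S^-)-p_i$.

**Lemma 1.** *Every entry has $S=A(v)\cup\{i\}$ and $S^-=B(t)$, computed from the other $m$ items. For any measurable $\Phi\ge0$ of the record,*
$$\mathbb E\sum_{\text{entries}}\Phi=(m+1)\,\mathbb E\iint\Phi\,g\,dt\,dv .$$
*In particular,*
$$\mathbb EQ_{m+1}=1+(m+1)\,\mathbb E\iint\frac{g(v,t)}{1+|A(v)\setminus B(t)|}\,dt\,dv.\tag{3}$$

*Proof.* By symmetry, take $i=m+1$, with values $(w,p)$, and condition on the other items. Let $S=A\cup\{i\}$ and $t=w(A)+w$. The best lighter set without $i$ is $B(t)$. The best lighter set with $i$ is $A^-\cup\{i\}$. So $(S,i)$ is an entry exactly when
$$p(A^-)<V(t)-p<p(A),$$
where the left side is $-\infty$ for $A=\emptyset$. Up to null sets, this says that $A=A(v)$ for $v=V(t)-p$.

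For fixed $A$, the map $(w,p)\mapsto(t,v)$ preserves Lebesgue measure and turns $f$ into $g$. Summing over $A$ proves the first formula. For (3), give each entry the weight $1/|S\setminus S^-|$. ∎

The range $v\le0$ contributes at most $\iint f=1$ to $\iint g$.

## Appendix B. Proof of Proposition 2

By (2), it suffices to prove the corresponding statements for $Q_m$, with $m$ in place of $2^n$.

**Upper bounds.** Let $\mu_m=\mathbb EQ_m$. For an efficient $A\neq\emptyset$, let $J=p(A)-p(A^-)$. These jumps sum to $\Pi$. If $v=p(A)-u$ with $0\le u<J$, and $t\ge w(A)$, then $V(t)-v\ge u$. By (1), these $v$ contribute at most
$$C\int_0^J\!\!\int_0^\infty(w+u)^{\alpha-2}e^{-w}\,dw\,du\tag{4}$$
to $\iint g$.

For $\alpha<1$, (4) is at most $CJ^\alpha$. Concavity gives $\sum J^\alpha\le Q_m^{1-\alpha}\Pi^\alpha$. Since $\mathbb E\Pi=O(m)$, (3) and Hölder's inequality yield
$$\mu_{m+1}\le Cm^{1+\alpha}\mu_m^{1-\alpha}.$$
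Induction gives $\mu_m=O(m^{1+1/\alpha})$. Tightness of $Z_n$ follows from Markov's inequality.

For $\alpha=1$, (4) is at most $CJ(1+\ln(1+1/J))$. Considering $J\ge m^{-2}$ and $J<m^{-2}$ separately, this is at most $C(J+m^{-2})\ln m$. Thus
$$\mu_{m+1}\le Cm^2\ln m+C\mu_m\frac{\ln m}{m},$$
and $\mu_m=O(m^2\ln m)$.

**Lower bounds.** Fix $z>0$ and put
$$x_j=z2^jm^{-1/\alpha},\qquad\eta_j=\frac1{8(j+1)(j+2)},\qquad\vartheta_j=\frac12+\frac1{4(j+1)} .$$
Note that $\vartheta_j-\vartheta_{j+1}=2\eta_j$. Let $j^*$ be the least $j$ with $x_j\ge1$.

An item has *class $j$* if its size is at most $x_j$ and its direction is at most $\vartheta_j$. For $0\le j<j^*$, *pool $j$* consists of the items with size in $(\eta_jx_j/2,\eta_jx_j]$ and direction in $[\vartheta_j-\eta_j,\vartheta_j]$. The pools are disjoint. Pool $j$ is *full* if it has at least $4/\eta_j$ items, in which case its total size is at least $x_{j+1}$.

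Suppose all pools are full. We claim that an efficient $S$ containing an item $i$ of class $j+1\le j^*$ also contains an item of class $j$.

This is immediate if $R_i\le x_j$. Otherwise, pool $j$ has a subset $U$ with $R_i\le R(U)\le(1+\eta_j)R_i$. All its directions are at least $\theta_i+\eta_j$. Hence $p(U)>p_i$ and
$$w(U)\le(1-\theta_i-\eta_j)(1+\eta_j)R_i\le w_i .$$
If $S$ missed $U$, then replacing $i$ by $U$ would dominate $S$. This proves the claim.

Let $\Pi_0$ be the total profit of the items with size at most $1$ and direction at most $1/2$. With probability tending to $1$, $\Pi_0\ge cm$. An efficient $S$ with $p(S)>\Pi-\Pi_0$ contains one of these items, which has class $j^*$. So it contains an item $i$ of class $0$, and
$$p(S)-p(S^-)\le p_i\le x_0 .$$
The jumps of these sets sum to at least $\Pi_0$. Therefore
$$Q_m\ge cm^{1+1/\alpha}/z.\tag{5}$$

By (1), the number of items in pool $j$ is binomial, with mean of order $z^\alpha2^{j\alpha}\eta_j^{1+\alpha}$. By Chebyshev's inequality and a union bound, all pools are full with probability $1-O(z^{-\alpha})$ as $z\to\infty$. With (5), this gives the lower bounds on the means and the tightness of $1/Z_n$.

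Now let $z$ be arbitrarily small but fixed. For a large fixed $j_0$, the same estimate shows that the first half of the items fills all pools $j\ge j_0$ with probability at least $1/2$. Independently, the second half fills the finitely many remaining pools with probability bounded away from zero, by Poisson approximation. So (5) holds with probability bounded away from zero. ∎

## Appendix C. Local Structure Under (H1) and (H2)

Put
$$L=\ln m,\quad T=\sqrt L,\quad\Lambda=6L/\pi^2,\quad\Theta=m^{-1}\mathbb Z\cap[L^{-2},1-L^{-2}].$$
A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform in $\theta\in\Theta$ and in the targets $\sigma,\tau$ below.

By dominated convergence, $\theta\mapsto f(\,\cdot\,e_\theta)$ is continuous from $[0,1]$ into the integrable functions. Likewise, $a$ and $b$ are continuous and positive.

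Fix $\theta\in\Theta$ and define
$$\kappa=\theta(1-\theta),\quad\beta=\frac{2ma(\theta)}\Lambda,\quad y_i=(1-\theta)p_i-\theta w_i=R_i(\theta_i-\theta),\quad s_i=\beta|y_i| .$$
The greedy set is $G=G_\theta=\{i:y_i>0\}$. Let $\xi_i=\pm w_i/(1-\theta)$ and $\zeta_i=\pm p_i/\theta$, with the minus sign for $i\in G$. For any set $F$,
$$\begin{gathered}w(G\triangle F)=w(G)+(1-\theta)\xi(F),\qquad p(G\triangle F)=p(G)+\theta\zeta(F),\\ s(F)=\beta\kappa\,(\xi(F)-\zeta(F)).\end{gathered}\tag{6}$$

Call an item *cheap* if $s_i\le L$, and *core* if also $R_i\ge1/L$. For a cheap item, $|\xi_i|$ and $|\zeta_i|$ differ from $R_i$ by functions of $y_i$ of size $O(L^4/m)$.

The pair $(y_i,R_i)$ has density $f((1-\theta)R-y,\theta R+y)$. Uniformly for $\beta|y|\le L$,
$$\int_0^\infty\big|f((1-\theta)R-y,\theta R+y)-f(Re_\theta)\big|\,dR\to0 .\tag{7}$$
Indeed, $|y|=o(\kappa)$, so dominated convergence applies along any sequence on which $\theta$ converges.

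Hence the $s_i$ of the cheap items have intensity $(1+o(1))\Lambda$ on $[0,L]$, as do those of the core items. By Bernstein's inequality, w.o.p. there are at most $L^2$ cheap items. Also, for any fixed bounded integrable $\phi\ge0$, w.o.p.
$$\sum_i\phi(s_i)=\Lambda\int_0^\infty\phi+o(L),\tag{8}$$
whether the sum is over cheap or core items. We will use
$$\int_0^\infty\ln(1+e^{-s})\,ds=\int_0^\infty\frac{s\,ds}{1+e^s}=\frac{\pi^2}{12}.$$

**Lemma 2.** *Fix $\varepsilon\in(0,1/2)$ and let $|\tau|\le3T$. W.o.p., some $F$ has $s(F)\le(1+\varepsilon)L/2$ and $\xi(F)\in[\tau-1/m,\tau]$. The same holds with $\zeta$ in place of $\xi$.*

*Proof.* Condition on which items are core and on their $s_i$. We may assume (8) for the finitely many functions used below.

The core $\xi_i$ are then independent, with densities at most $CL$ and uniformly exponential tails. By (7), their laws are within $o(1)$ in total variation of the symmetric density $\psi_\theta(x)=f(|x|e_\theta)/(2a(\theta))$. In particular, their means are $o(1)$. The $\zeta_i$ have the same properties, so one proof serves for both.

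The self-convolution of $\min(\psi_\theta,1)$ is jointly continuous in $(\theta,x)$ and positive at $x=0$. Truncating the core densities at $1$ in the same way shows that there are fixed $c,d>0$ such that the sum of any two core $\xi_i$ has density at least $c$ on $[-d,d]$.

*Step 1: there are many cheap sets.* Choose $u\in(0,1)$ with $u^{-2}<1+\varepsilon/2$. Form a random $F$ by including core items independently, with odds $e^{-us_i}$. By (8), a given $F$ has probability
$$\exp\{-us(F)-L/(2u)+o(L)\}.$$
Also, $s(F)$ has mean $L/(2u^2)+o(L)$ and variance $O(L)$. So at least half the probability lies on sets with $s(F)=L/(2u^2)+o(L)$, each of probability $m^{-1/u+o(1)}$. Hence at least $m^{1/u-o(1)}$ sets have $s(F)\le(1+\varepsilon/2)L/2$.

Reserve the core items with $s_i\le\eta$, for a small fixed $\eta$. There are $(\eta+o(1))\Lambda$ of them, and their $s_i$ sum to at most $\varepsilon L/4$. Deleting them from the sets above reduces the number of distinct sets by a factor of at most $2^{\eta L}$. For small $\eta$, we can therefore fix a family $\mathcal F$ of $2m$ such sets that avoid the reserve. Each has
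$$|F|\le\#\{\text{core } i:s_i\le1\}+s(F)\le2L .$$

*Step 2: their sums are spread out.* By Bernstein's and Markov's inequalities, w.o.p. at least $m$ members of $\mathcal F$ have $|\xi(F)|=o(L)$. Let $\nu(x)$ count the $F\in\mathcal F$ with $\xi(F)\in[x-1/m,x]$. Then some interval $I$ of length $d$, within $o(L)$ of the origin, has $\int_I\nu\ge1/L$.

For $F\ne F'$, the difference $\xi(F)-\xi(F')$ has density at most $CL$. So $\mathbb E\int\nu^2=O(L)$. Fix $k$. Except with probability $O(L^{-k})$, we have $\int\nu^2\le L^{k+1}$. By Cauchy–Schwarz, $\Sigma=\{x\in I:\nu(x)>0\}$ then has measure at least $L^{-k-3}$.

*Step 3: the reserve completes the sum.* Condition on the non-reserved items. It remains to find reserved items whose $\xi$-sum lies in $\tau-\Sigma$.

Pair up the reserve. The law of each pair sum is a mixture with a fixed positive weight on the uniform law on $[-d,d]$. Revealing the mixture labels gives, w.o.p., $\Omega(L)$ independent uniform pair sums.

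Amongst the first half of these, w.o.p. the positive and the negative terms each total $\Omega(L)$ in absolute value. So some partial sum is within $d/2$ of the centre of $\tau-I$. Subtracting it leaves a target $\Sigma'\subset[-d,d]$ with $|\Sigma'|\ge L^{-k-3}$.

Divide the second half into groups of size $\ell=\lfloor L^{1/4}\rfloor$. In one group, let $H$ count the subsets with at least two elements whose sum lies in $\Sigma'$. By the local limit theorem, each such sum has density at least $c/\sqrt\ell$ on $[-d,d]$. Two distinct sums have bounded joint density, because their incidence vectors have a $2\times2$ minor equal to $\pm1$. So
$$\mathbb EH\ge c2^\ell|\Sigma'|/\sqrt\ell\to\infty,\qquad\mathbb EH^2\le\mathbb EH+C4^\ell|\Sigma'|^2 .$$
Thus $P(H>0)\ge c/\ell$, and all $\Omega(L/\ell)$ groups fail with probability at most $e^{-c\sqrt L}$. Since $k$ was arbitrary, the lemma follows. ∎

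Now write
$$v=p(G)+\theta\sigma,\quad t=w(G)+(1-\theta)\tau,\quad A=A(v)=G\triangle F,\quad B=B(t)=G\triangle F' .$$
Using (6), define
$$\begin{aligned}\Gamma_A&=\kappa(\xi(F)-\sigma)=s(F)/\beta+\kappa(\zeta(F)-\sigma),\\ \Gamma_B&=\kappa(\tau-\zeta(F'))=s(F')/\beta+\kappa(\tau-\xi(F')).\end{aligned}$$
All four terms on the right are nonnegative, and
$$\big(t-W(v),\,V(t)-v\big)=(\tau-\sigma)e_\theta-\Big(\frac{\Gamma_A}{\theta},\frac{\Gamma_B}{1-\theta}\Big).\tag{9}$$
Call $(\sigma,\tau)\in[0,T]\times[0,2T]$ *separated* if $\sigma$, $\tau$ and $|\sigma-\tau|$ are all at least $e^{-T}$.

**Lemma 3.** *Fix $\delta\in(0,1/2)$, and then any sufficiently small $\varepsilon>0$. For each separated $(\sigma,\tau)$, w.o.p. $v\le\Pi$ and:*

1. *$\beta\Gamma_A$ and $\beta\Gamma_B$ are at most $(\frac12+\varepsilon)L$;*
2. *at most $\frac12m^{1+2\varepsilon}$ sets $U$ have $s(U)\le(\frac12+\varepsilon)L$;*
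3. *$|A\setminus B|$ and $|B\setminus A|$ lie within $(1\pm\delta)\Lambda/2$.*

*Proof.* The sets $A$ and $B$ minimise $\Gamma_A$ and $\Gamma_B$, subject to $\zeta(F)\ge\sigma$ and $\xi(F')\le\tau$ respectively. So Lemma 2 gives $v\le\Pi$ and part 1.

For part 2, (8) bounds the number of sets by
$$e^{(1/2+\varepsilon)L}\prod_{\text{cheap}}(1+e^{-s_i})=m^{1+\varepsilon+o(1)} .$$

For part 3, condition on all the $y_i$. Consider candidate pairs $(F,F')$ with $s(F),s(F')\le(\frac12+\varepsilon)L$. An item can belong to exactly one of $F,F'$ in two ways, and just one of these puts it in $A\setminus B$. By (8), summing over pairs of sets of cheap items,
$$\sum_{F,F'}e^{z|A\setminus B|-s(F)-s(F')}=e^{\Lambda\Psi(z)+o(L)},$$
where
$$\Psi(z)=\int_0^\infty\ln\big(1+(1+e^z)e^{-s}+e^{-2s}\big)\,ds .$$
Here $\Lambda\Psi(0)=L$ and $\Psi'(0)=1/2$. Take a small fixed $z$ of each sign. It follows that at most $m^{2+2\varepsilon-c_\delta+o(1)}$ candidates violate part 3, where $c_\delta>0$ depends only on $\delta$. The case of $B\setminus A$ is symmetric.

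By part 1, the actual pair satisfies
$$\xi(F)=\sigma+O(L^4/m),\qquad\xi(F')=\tau+O(L^4/m).\tag{10}$$
We bound the probability of (10) for a fixed candidate. By separation, (10) forces at least two of $F\cap F'$, $F\setminus F'$ and $F'\setminus F$ to have $|\xi|\ge e^{-T}/3$. Each of those two parts then contains an item with $R_i\ge e^{-T}/(4L^2)$.

There are at most $L^4$ choices of these two items. Given all the other sizes, (10) confines their two sizes to a set of area $m^{-2+o(1)}$. By (H1), their joint density in the relevant range is at most $m^{o(1)}$. So (10) has probability at most $m^{-2+o(1)}$. A union bound finishes the proof when $2\varepsilon<c_\delta$. ∎

## Appendix D. Proof of Proposition 1

**The mean.** For $\theta\in\Theta$, the *block* of $\theta$ is the range $p(G_\theta)<v\le p(G_{\theta-1/m})$. Equivalently, $0<\sigma\le D_\theta$, where
$$D_\theta=\theta^{-1}\sum_ip_i\,\mathbf 1\{\theta-1/m<\theta_i\le\theta\}.$$
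Direction and size have joint density $Rf(Re_\theta)$. Hence $\mathbb ED_\theta=b(\theta)+o(1)$, and $\mathbb Ee^{cD_\theta}\le(1+C/m)^m=O(1)$ for small $c$.

Call $(v,t)$ *good* if $v$ lies in a block, $(\sigma,\tau)$ is separated, and the conclusions of Lemma 3 hold. We first show that
$$\mathbb E\iint_{\text{not good}}g\,dt\,dv=O(m/L^2).\tag{11}$$

For $t\ge W(v)$, the sum of the two arguments of $f$ in $g$ is nonnegative and grows with $t$ at rate at least $1$. So, for every $v$ and every measurable $E$, (H1) gives
$$\int_Eg(v,t)\,dt\le C\min(1,|E|^{1-\gamma}).\tag{12}$$

The range $v\le0$ contributes at most $1$ to (11). The positive $v$ outside all blocks have expected total length $O(m/L^2)$, so (12) handles them. It remains to check that each of the at most $m$ blocks contributes negligibly.

- The ranges $\sigma>T$ and $\sigma<e^{-T}$ have negligible expected length. Assume from now on that $\sigma\in[e^{-T},T]$.
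- For $\tau<0$ we have $g=0$. Indeed, $G$ is efficient, so $t<w(G)\le W(v)$.
- The values $\tau\in[0,2T]$ that are not good have negligible expected measure, by Lemma 3. Apply (12) and Jensen's inequality.
- W.o.p. Lemma 3 holds at $(\sigma,2T)$. By (9), the arguments of $f$ then sum to at least $T-1$ there. So $\tau>2T$ contributes $O(e^{-cT})$. On the exceptional event, use (12).

This proves (11).

At a good point, (9) gives $g=f\big((\tau-\sigma)e_\theta+O(L^4/m)\big)$, and $g=0$ if $\tau<\sigma$. For $r\ge e^{-T}$, let $f^+(r)$ and $f^-(r)$ be the supremum and infimum of $f$ over this neighbourhood of $re_\theta$. The neighbourhood lies inside the quadrant, and $f^\pm(r)\le Cr^{-\gamma}e^{-cr}$. As in (7),
$$\int_{e^{-T}}^{2T-\sigma}f^\pm(r)\,dr=a(\theta)+o(1).$$
Removing the points that are not good changes these integrals negligibly in expectation, as above. Since $dt\,dv=\kappa\,d\tau\,d\sigma$, the good part of each block contributes $\kappa a(\theta)b(\theta)+o(1)$ in expectation. Summing over $\Theta$,
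$$\mathbb E\iint_{\text{good}}g\,dt\,dv=m\int_0^1\kappa ab\,d\theta+o(m).$$

At good points, the denominator in (3) is $(1+O(\delta))\Lambda/2$. Combining this with (11) and letting $\delta\downarrow0$,
$$\mathbb EQ_{m+1}\sim\frac{2m^2}{\Lambda}\int_0^1\kappa ab\,d\theta=\frac{\pi^2m^2}{3L}\int_0^1\kappa ab\,d\theta .\tag{13}$$

**Consecutive sets.** By Lemma 1 and (11), the expected number of efficient sets with no good entry is $O(m^2/L^2)$. Every other efficient $S$ has $|S\triangle S^-|=1+|A\triangle B|$, and $|A\triangle B|$ lies within $(1\pm\delta)\Lambda$. So the second claim of Proposition 1 will follow from the first.

**Concentration.** Keep $\Theta$ and the values of $\beta$ fixed, and use all $m+1$ items. Define
$$\mathcal C_\theta=\{S:\ s(S\triangle G_\theta)\le(\tfrac12+\varepsilon)L\}.$$
Let $\mathcal T_\theta$ consist of the efficient members of $\mathcal C_\theta$ if $|\mathcal C_\theta|\le m^{1+2\varepsilon}$, and let it be empty otherwise. Put $\tilde Q=|\bigcup_{\theta\in\Theta}\mathcal T_\theta|$, so that $\tilde Q\le Q_{m+1}$.

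Consider a good entry $(S,i)$. By (9), $y_i=\Gamma_A-\Gamma_B$. Hence
$$s(S\triangle G_\theta)\le\beta\Gamma_A+\beta(\Gamma_B-\Gamma_A)^+\le(\tfrac12+\varepsilon)L .$$
Adding item $i$ at most doubles the count in Lemma 3(2). So $S\in\mathcal T_\theta$, and therefore
$$\mathbb E(Q_{m+1}-\tilde Q)=O(m^2/L^2).\tag{14}$$

Let $\tilde Q_j$ be the same statistic computed without item $j$. The Efron–Stein inequality [8] states that
$$\operatorname{Var}\tilde Q\le\sum_j\mathbb E(\tilde Q-\tilde Q_j)^2 .$$

Say that $j$ *affects* $\theta$ if it is cheap at $\theta$. The number of affected $\theta$ is $N_j\le\min(m,1+CL^2/R_j)$. Since $P(R_j\le u)\le Cu^{2-\gamma}$, we have $\mathbb EN_j^2\le m^{\gamma+o(1)}$.

Because $s(S\triangle G_\theta)=\beta(y(G_\theta)-y(S))$, any set dominating a member of $\mathcal C_\theta$ also belongs to $\mathcal C_\theta$. So restoring item $j$ has a simple effect on an unaffected $\mathcal T_\theta$. It adds $j$ to every member if $\theta<\theta_j$, and changes nothing if $\theta>\theta_j$.

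Let $\mathcal U_-$ and $\mathcal U_+$ be the unions of the unaffected $\mathcal T_\theta$ on these two sides, computed without $j$. Then
$$|\tilde Q-\tilde Q_j|\le N_j\,m^{1+2\varepsilon}+|\mathcal U_-\cap\mathcal U_+| .$$

Suppose $S\in\mathcal C_\theta\cap\mathcal C_{\theta'}$. Every item with $\theta<\theta_i<\theta'$ belongs to $S\triangle G_\theta$ or to $S\triangle G_{\theta'}$. It therefore satisfies
$$R_i\min(\theta_i-\theta,\ \theta'-\theta_i)\le CL^2/m .$$
Except with probability $O(e^{-m^{0.05}})$, every subinterval of $[0,1]$ of length $m^{-0.9}$ contains the direction of an item $i\ne j$ with $R_i\ge1/L$. This forces $\theta'-\theta\le3m^{-0.9}$. So $\mathcal U_-\cap\mathcal U_+$ is covered by $O(m^{0.1})$ of the families $\mathcal T_\theta$. On the exceptional event, its size is still at most $m^{2+2\varepsilon}$.

Consequently, for small enough $\varepsilon$,
$$\operatorname{Var}\tilde Q\le m^{3+4\varepsilon+\max(\gamma,\,0.2)+o(1)}=o(m^4/L^2).$$
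Together with (13) and (14), this proves convergence in $L^1$. ∎

## References

[1] Barreno, M., Cárdenas, A.A., Tygar, J.D.: Optimal ROC curve for a combination of classifiers. In: Advances in Neural Information Processing Systems, pp. 57–64 (2007)

[2] Beier, R., Röglin, H., Vöcking, B.: The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In: IPCO, pp. 53–67 (2007)

[3] Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. J. Comput. Syst. Sci. **69**(3), 306–329 (2004)

[4] Beier, R., Vöcking, B.: An experimental study of random knapsack problems. Algorithmica **45** (2006)

[5] Brunsch, T., Goyal, N., Rademacher, L., Röglin, H.: Lower bounds for the average and smoothed number of Pareto-optima. Theory of Computing **10**(10), 237–256 (2014)

[6] Di Giandomenico, F., Strigini, L.: Adjudicators for diverse-redundant components. In: Ninth Symposium on Reliable Distributed Systems, pp. 114–123 (1990)

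[7] Dyer, M.E., Frieze, A.M.: Probabilistic analysis of the multidimensional knapsack problem. Math. Oper. Res. **14** (1989)

[8] Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Statist. **9**, 586–596 (1981)

[9] Fristedt, B.: The structure of random partitions of large integers. Trans. Amer. Math. Soc. **337**, 703–735 (1993)

[11] Goldberg, A.V., Marchetti-Spaccamela, A.: On finding the exact solution of a zero-one knapsack problem. In: STOC (1984)

[13] Lueker, G.S.: On the average difference between the solutions to linear and integer knapsack problems. In: Applied Probability – Computer Science: The Interface, vol. 1. Birkhäuser (1982)

[14] Salako, K.: Loss-size and reliability trade-offs amongst diverse redundant binary classifiers. In: Quantitative Evaluation of Systems (QEST). Springer (2020)
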